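# Two-Timescale Hierarchical Reinforcement Learning without Synchronization: The Worst-Case Gap of Every Bounded Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms revise their long-term and short-term decision rules at different and changing paces. Cho et al. (2026) proved that two such policies, learned jointly, have average optimality gap $O(T^{-1/2})$ when their learning rates satisfy one exact identity. We remove that identity and determine the worst-case final gap of every bounded pair of learning-rate schedules. The answer is an explicit index, computed by taking concave envelopes alternately in the two cumulative learning rates. The index bounds the gap in every finite model. Models of polylogarithmic size attain it within a constant factor, provided that initial action probabilities may be as small as $\exp(-C\log^6T)$. Any two constant rates give $O(1/T)$ without a sharpness assumption. If the ratio of the rates drifts by a factor $\kappa$ and the discount factor is $\Gamma$, this order survives when $\kappa\Gamma<1$ and fails when $\kappa\Gamma>1$. In the second case we find the exact exponent.

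## 1. Introduction

Learning effort in an organization rarely follows a fixed plan. A retailer may revise its pricing rule more often in a busy season, or suspend revisions of its replenishment rule during a supply disruption. Each rule is evaluated through outcomes that depend on the other, so these changes of pace affect both.

Cho et al. (2026) model this situation as hierarchical reinforcement learning (HRL) with a long-term and a short-term policy. Their main theorem concerns exponentiated-gradient updates with exact advantages. It bounds the average gap over $T$ periods by $O(T^{-1/2})$, with a constant that may depend on the state and action spaces. It requires the two learning rates to be *synchronized* in one prescribed ratio. An additional market-sharpness assumption improves their bound to $O(\log T/T)$.

This leaves open what can be guaranteed for the schedule that a firm actually follows. Total learning effort does not settle the question. Two schedules with the same totals can have worst-case gaps of nearly $1/T$ and of constant order.

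We answer the question schedule by schedule. Each layer has a clock, namely its cumulative learning rate. A layer can inherit an error from later decisions and spread it over time, as long as the total error measured on its own clock does not grow. When the clocks disagree, repeated passes between the layers can prolong the error. Our index measures the largest possible effect of these passes.

## 2. Related Literature and Contributions

The update studied here is a natural policy gradient (NPG) step applied to one layer at a time. We review three related streams and then state what is new.

**NPG with a common learning rate.** Agarwal et al. (2021) proved an $O(1/T)$ last-iterate bound that is independent of the number of states. Barua and Khodadadian (2026a, 2026b) gave matching upper and lower bounds for finite horizons. Growing or adaptive rates give geometric convergence (Xiao, 2022; Johnson et al., 2023; Nanda and Chen, 2026). In a fixed model, constant rates give exponential convergence governed by the action gaps (Khodadadian et al., 2021; Liu et al., 2024; Müller and Cayci, 2024). In these results all states share one clock.

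**Unequal updating.** Lan et al. (2022) update randomly sampled states and analyze a KL potential weighted by inverse sampling probabilities. Oliviers and Vinnicombe (2026) and Chen (2026) study convergence of optimistic policy iteration under unequal update frequencies. We know of no matching upper and lower bounds for an arbitrary prescribed pair of schedules.

**HRL and alternating envelopes.** The model and the update are those of Cho et al. (2026). Our monotonicity and one-node estimates adapt the argument of Agarwal et al. (2021), and the constant-rate $O(1/T)$ bound needs little more than these. Alternating envelopes and their martingale interpretation parallel the bi-martingales of Aumann and Hart (1986). Our contributions are as follows.

- **A sharp guarantee for each schedule.** Theorem 1 determines the worst-case final gap within constant factors. It allows any ratio of rates, varying numbers of short-term updates, and frozen layers.
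- **The amount of synchronization needed.** Theorem 2 gives a necessary and sufficient condition for the index to vanish, the drift threshold $\kappa\Gamma=1$, and the exact exponent beyond it.

Sections 3 and 4 present the model and the updates. Section 5 states the results, Section 6 illustrates them, and Section 7 concludes. The Supplementary Material contains all proofs.

## 3. Problem Setup

### 3.1 Two-timescale Decision Process

An operating period starts in a state $x$. The long-term policy draws $u\sim\pi(\cdot\mid x)$ at cost $c(x,u)$, and a within-period state $s_0\sim P_{\rm init}(\cdot\mid x,u)$ is generated. For $k=0,\dots,K-1$, the short-term policy draws $a_k\sim\phi(\cdot\mid s_k,u,k)$. This earns $r_k(s_k,a_k,u)$ and leads to $s_{k+1}\sim P_{{\rm f},k}(\cdot\mid s_k,a_k,u)$. The next period starts in $x'\sim P_{\rm s}(\cdot\mid s_K,u)$.

### 3.2 Period Payoff and Performance Objective

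The payoff of a period is $\sum_kr_k-c(x,u)$. The objective $\mathcal L(\pi,\phi)$ is the expected sum of payoffs from an initial distribution $\rho_0$, discounted by $\Gamma\in(0,1)$ per period.

We call $x$ a long-term *node* and $(s,u,k)$ a short-term node. Write $z$ for either kind and $\psi=(\pi,\phi)$. The values satisfy
$$
Q^\psi(z,a)=r(z,a)+\gamma_z\sum_{z'}P(z'\mid z,a)V^\psi(z'),\qquad V^\psi(z)=\sum_a\psi(a\mid z)Q^\psi(z,a).
$$
Here $r=-c$ at long-term nodes, $\gamma_z=\Gamma$ at short-term nodes with $k=K-1$, and $\gamma_z=1$ elsewhere. Some deterministic policy $a^*(z)$ attains the optimal value $V^*$ at every node (Puterman, 1994).

## 4. Methodology

An update of one layer with rate $\eta\ge0$ replaces, at every node of that layer,
$$
\psi(a\mid z)\quad\text{by}\quad\psi^+(a\mid z)\propto\psi(a\mid z)\exp\{\eta\,[Q^\psi(z,a)-V^\psi(z)]\}.
$$
Learning period $t$ starts from $(\pi_t,\phi_t)$. Any finite number of short-term updates, whose rates sum to $\beta_t$, produces $\phi_{t+1}$. One long-term update with rate $\alpha_t$ then produces $\pi_{t+1}$. Values are recomputed before each update. A *schedule* specifies all of these rates.

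In the notation of Cho et al. (2026), whose proof divides the long-term advantage by $1-\Gamma$, we have $\alpha_t=\eta_{\rm s}/(1-\Gamma)$ and $\beta_t=M\eta_{\rm f}$. Their synchronization condition is $\beta_t=K\alpha_t$.

## 5. Convergence Analysis

### 5.1 Analytical Objects and Assumptions

We use the same gap as Cho et al. (2026), namely $\mathcal G_t=\mathcal L(\pi^*,\phi^*)-\mathcal L(\pi_t,\phi_{t+1})$.

**Assumption 1 (Finite bounded model).** The state and action sets are finite, and $|r_k|,|c|\le B$ for some $B>0$.

**Assumption 2 (Initial probabilities).** Every feasible action has initial probability at least $e^{-L}$, where $L\ge\log2$.

**Assumption 3 (Bounded rates).** For all $t$, $0\le\alpha_t,\beta_t\le\bar\eta$.

Assumptions 1 and 2 are their standing assumptions with the constants named. Assumption 3 replaces synchronization. Put $D=2(K+1)B/(1-\Gamma)$, which bounds the difference of any two values, and put $\ell=L/B$. The two *clocks* are
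$$
S_N=\ell+\sum_{t<N}\alpha_t,\qquad F_N=\ell+\sum_{t<N}\beta_t .
$$
For $w:\{0,\dots,T\}\to[0,\infty)$, define its concave envelope in the long-term clock by
$$
(\mathsf Sw)(N)=\min\{p+p'S_N:\ p,p'\ge0,\ \ p+p'S_\tau\ge w(\tau)\text{ for all }\tau\le T\}.
$$
Define $\mathsf F$ in the same way from the clock $F$. Let $w_0$ be the indicator of $\{T\}$. Set $w_i=\mathsf Sw_{i-1}$ for odd $i$ and $w_i=\mathsf Fw_{i-1}$ for even $i\ge2$. The *schedule index* is
$$
\Theta_T=\sum_{d\ge1}\Gamma^{d-1}w_{2d}(0).
$$
Each $w_i$ is nondecreasing, and $0\le w_i\le w_{i+1}\le1$. The index can be computed from the rates, $\ell$ and $\Gamma$ alone.

### 5.2 Global Convergence

**Theorem 1 (Worst-case gap of every schedule).** Fix any schedule satisfying Assumption 3.

(i) Under Assumptions 1 and 2, $\mathcal G_t$ is nonincreasing, and for every $T\ge1$,
$$
\mathcal G_{T-1}\le C_1\Theta_T,\qquad C_1=2D+(K+1)B(1+\bar\eta D/L).
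$$

(ii) There are positive constants $c_1,C_2,T_0$, depending only on $(B,\Gamma,\bar\eta)$, with the following property. If $T\ge T_0$ and $L\ge C_2\log^6T$, then some model and initial policies satisfying Assumptions 1 and 2 have
$$
\mathcal G_{T-1}\ge c_1\Theta_T .
$$
This model has the prescribed $K$, $O(\log^3T)$ states, and $O(\log^2T)$ actions per node.

Part (i) holds pathwise, so the rates may be random or chosen from data. Part (ii) applies to each given schedule, and $C_1/c_1$ is bounded uniformly in the schedule, $T$ and $L$. Because the hard models are small, constants that grow polynomially with model size cannot buy more than a polylogarithmic improvement.

**Remark 1 (Initialization).** Cho et al. (2026) measure the initial policies by an occupancy-weighted KL distance $C_0$, which is at most $2L$. Start the model of part (ii) in a trivial absorbing state with probability $1-1/(2L)$. Then $C_0\le1$, and the lower bound loses only the factor $2L$.

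### 5.3 Convergence Rates under Schedule-Specific Structures

For $\kappa\ge1$, define
$$
\delta(\kappa,\Gamma)=\sup_{y>1}\frac{\log\{\kappa\Gamma(y-1)^2/(y-\Gamma)^2\}}{\log(y^2/\Gamma)},\qquad\theta=\frac1{1+\delta(\kappa,\Gamma)} .
$$
The ratio tends to $-\infty$ as $y\downarrow1$ and to $0$ as $y\to\infty$. Hence $\theta=1$ when $\kappa\Gamma\le1$. When $\kappa\Gamma>1$, the supremum is positive and attained, so $0<\theta<1$.

**Theorem 2 (Evaluation of the index).** Every schedule has $\Theta_T\ge\ell/\min(S_T,F_T)$. In the following statements $\lambda>0$, and $C$ depends only on $(\kappa,\lambda,\Gamma)$.

(a) *Convergence.* For fixed $\ell$, $\Theta_T\to0$ if and only if $\sum_t\alpha_t=\sum_t\beta_t=\infty$.

(b) *Monotone ratio.* Suppose the rates are positive and $\beta_t/\alpha_t$ is monotone. With $\varrho=\max(\alpha_0/\beta_0,\beta_0/\alpha_0)$,
$$
\Theta_T\le\frac{\varrho}{1-\Gamma}\cdot\frac{\ell}{\min(S_T,F_T)} .
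$$

(c) *Small cumulative drift.* Suppose $\kappa\Gamma<1$, $W\ge0$, and $\lambda S_N-W\le F_N\le\kappa\lambda S_N+W$ for all $N\le T$. Then $\Theta_T\le C(\ell+W)/S_T$.

(d) *Arbitrary bounded drift.* If $\lambda\le\beta_t/\alpha_t\le\kappa\lambda$ for all $t$, then
$$
\Theta_T\le C(\ell/S_T)^{\theta}\log(eS_T/\ell).
$$
Conversely, fix $\alpha>0$ and let $\log T\le L\le T$. Some schedule with $\alpha_t=\alpha$ and $\beta_t\in\{\lambda\alpha,\kappa\lambda\alpha\}$ has $\Theta_T\ge c_2(L/T)^\theta$, where $c_2>0$ depends only on $(\alpha,B,\kappa,\lambda,\Gamma)$.

By part (a), convergence requires no relation between the two rates. Part (b) covers all pairs of constant or polynomially decaying rates, and shows that the slower clock sets the pace. Part (d), combined with Theorem 1 and $L$ of order $\log^6T$, shows that $\theta$ is the exact worst-case exponent under drift.

Two further consequences of the proof compare directly with the bounds of Cho et al. (2026).

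**Corollary 1 (Bounded cumulative gap).** Under Assumptions 1–3, if $\lambda\alpha_t\le\beta_t\le\kappa\lambda\alpha_t$ and $\kappa\Gamma<1$, then
$$
\sum_{t\ge0}\alpha_t\mathcal G_t\le\frac{(1+K/\lambda)(L+\bar\eta D)}{1-\kappa\Gamma}.
$$

With their rates, Corollary 1 recovers their main theorem with a constant free of the number of states. With any two positive constant rates, it gives an average gap of $O(1/T)$. This is faster than their accelerated bound and needs no market sharpness.

**Corollary 2 (A fixed model).** Suppose Assumptions 1–3 hold and both clocks diverge. Let $\Delta_{\rm s}$ and $\Delta_{\rm f}$ be the smallest positive values of $V^*(z)-Q^*(z,a)$ in the two layers. Then
$$
\mathcal G_T\le e^{-(\Delta_{\rm s}-o(1))S_T}+e^{-(\Delta_{\rm f}-o(1))F_T}.
$$
A term is omitted if its layer has no suboptimal action.

This is the two-clock form of the result of Khodadadian et al. (2021). It describes the regime after the action gaps have been resolved, and it explains why the hard model in Theorem 1 depends on $T$.

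## 6. Case Study: Scheduling Replenishment and Pricing Updates

Let replenishment be the long-term decision and pricing the short-term decision. We evaluate three training plans through the index.

**Sequential training.** Pricing alone is trained for $T/2$ periods, and then replenishment alone. The clock $F$ is constant on the second half and $S$ on the first. Thus $w_2(T/2)=w_3(0)=1$ and $\Theta_T\ge\Gamma$. The worst-case gap does not shrink, although both layers receive effort of order $T$.

**Seasonal training.** Both rates follow a cycle of length $P$ in which each layer is updated. Theorem 2(c) applies with $\kappa=1$ and gives $O((L+P)/T)$, however uneven the cycle is.

**Persistent shifts.** The replenishment rate is constant, while pricing effort switches between two levels in ratio $\kappa$ at arbitrary times. For $\Gamma=0.99$, the worst-case exponents are approximately as follows.

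| $\kappa$ | 1.01 | 1.1 | 1.5 | 2 |
|---|---|---|---|---|
| $\theta$ | 1 | 0.947 | 0.495 | 0.251 |

## 7. Discussion and Conclusion

The particular ratio of the two learning rates does not affect the order of convergence. What matters is how that ratio evolves. Constant, monotone and seasonal ratios preserve the best order that the clocks allow, while increasingly long swings can destroy it. The index lets a manager compare training plans without a model of the market.

Like the theorem they strengthen, our results use exact advantages at all nodes and do not cover sampled PPO-Clip. The lower bound requires $L\ge C_2\log^6T$, and we do not claim that the index is sharp for smaller $L$. It is also open whether the logarithm in Theorem 2(d) can be removed.

# Supplementary Material

Sections S1 and S2 prove Theorem 1, Section S3 proves Theorem 2, and Section S4 proves the corollaries.

The *loss* of a node is $e(z)=V^*(z)-V^\psi(z)\in[0,D]$, and $e_t$ denotes the loss under $(\pi_t,\phi_t)$. When one layer is under discussion, $Z$ denotes its clock and $\eta_t=Z_{t+1}-Z_t$. By linear programming duality, the envelope of $w$ in the clock $Z$, evaluated at $N$, equals
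$$
\max\Big\{\sum_\tau P(\tau)w(\tau):\ P\ge0,\ \sum_\tau P(\tau)\le1,\ \sum_\tau P(\tau)Z_\tau\le Z_N\Big\}.\tag{S1}
$$
In particular, $\mathsf Sw_0=S/S_T$ and $\mathsf Fw_0=F/F_T$. Both are at most $w_2$, so $\Theta_T\ge\ell/\min(S_T,F_T)$.

## S1. Proof of Theorem 1(i)

**Step 1. Monotone improvement.** At an updated node, let $f(\eta)=\log\sum_a\psi(a\mid z)e^{\eta Q^\psi(z,a)}$. This function is convex and $f(0)=0$. Therefore
$$
\sum_a\psi^+(a\mid z)Q^\psi(z,a)=f'(\eta)\ge f'(0)=V^\psi(z).
$$
At all other nodes the two outer terms are equal. The Bellman operator of $\psi^+$ is monotone, and its $(K+1)$-st power is a contraction. Iterating it gives $V^{\psi^+}\ge V^\psi$, and hence $Q^{\psi^+}\ge Q^\psi$. Thus no update increases any loss, and
$$
f(\eta)\le\eta f'(\eta)\le\eta V^{\psi^+}(z).
$$

**Step 2. Cumulative losses.** One update changes $\log\psi(a^*\mid z)$ by
$$
\eta Q^\psi(z,a^*)-f(\eta)\ge\eta\{e^+(z)-\gamma_z(P^*e)(z)\}.
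$$
Here $P^*$ is the transition kernel under $a^*$, and $e^+$ is the loss after the update. The total change is at most $L$. Losses during period $t$ lie between $e_{t+1}$ and $e_t$, and $\sum_t\eta_t(e_t-e_{t+1})\le\bar\eta D$. With $L'=L+\bar\eta D$, it follows that for every $N$,
$$
\sum_{t<N}\eta_t\{e_t(z)-\gamma_z(P^*e_t)(z)\}\le L'.\tag{S2}
$$

Run the optimal policy from $\rho_0$. Let $X^d_t$ and $Y^d_t$ be the expectations of $e_t$ at the long-term node and at the first short-term node of operating period $d$. Average (S2) along this trajectory, summing over the $K$ short-term positions. This gives
$$
\sum_{t<N}\alpha_t(X^d_t-Y^d_t)\le L',\qquad\sum_{t<N}\beta_t(Y^d_t-\Gamma X^{d+1}_t)\le KL'.\tag{S3}
$$

**Step 3. Weighting by the envelopes.** For a nonnegative nonincreasing sequence $X$, set
$$
\langle w,X\rangle=w(0)X_0+\sum_{t<T}\{w(t+1)-w(t)\}X_t=\sum_{\tau=1}^{T-1}w(\tau)(X_{\tau-1}-X_\tau)+w(T)X_{T-1}.
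$$
The second form shows that the pairing is nondecreasing in $w$.

For $i\ge1$, $w_i(N)=\varphi(Z_N)$, where $Z$ is the clock used to form $w_i$ and $\varphi$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Hence $w_i(t+1)-w_i(t)=p_t\eta_t$ with $w_i(0)/\ell\ge p_0\ge p_1\ge\dots\ge0$. Summation by parts in (S3) yields
$$
\begin{aligned}
\langle w_{2d+1},X^d\rangle&\le\langle w_{2d+1},Y^d\rangle+(D+L'/\ell)\,w_{2d+1}(0),\\
\langle w_{2d+2},Y^d\rangle&\le\Gamma\langle w_{2d+2},X^{d+1}\rangle+(D+KL'/\ell)\,w_{2d+2}(0).
\end{aligned}
$$

**Step 4. Summing over operating periods.** Since $w_i\le w_{i+1}$,
$$
\langle w_{2d},X^d\rangle\le C_1w_{2d+2}(0)+\Gamma\langle w_{2d+2},X^{d+1}\rangle .
$$
Every pairing is at most $D$. Iterating gives $\mathcal G_{T-1}\le X^0_{T-1}=\langle w_0,X^0\rangle\le C_1\Theta_T$. ∎

## S2. Proof of Theorem 1(ii)

We convert the maximizers in (S1) into target loss trajectories, and then build nodes that follow them. Put
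$$
h=\log T,\qquad q=e^{9/h},\qquad\varepsilon=h^{-3}/3,\qquad n=7h^2,\qquad H=3h .
$$
Choose $C_2$ so that $\bar\eta/\ell\le h^{-6}$ and $L\ge20nH/\varepsilon$. Throughout, $T$ is large. In particular, $1+\varepsilon\le q\le2$ and $ne^{1-H}\le\min(1-1/q,\ T^{-2}/B)$.

**Step 1. Building blocks.** Each layer has a *null node*, whose single action has reward zero and leads to the other null node. Every other node has a list of actions. Each action has a reward in $[-B,0]$ and a distribution over previously built nodes of the other layer.

Such a system is a model in the sense of Section 3. Short-term decisions are made at $k=0$ and their effects do not depend on $u$. The remaining within-period steps have one zero-reward action and carry the label of the next long-term state. Continuation values are multiplied by $1$ at long-term nodes and by $\Gamma$ at short-term nodes. Adding a node does not alter the learning trajectories of earlier nodes.

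Suppose first that $S_T\le2\ell$. Take one long-term node with rewards $0$ and $-B/2$, both leading to the null node. Give the first action initial probability $e^{-L}$. Its probability remains at most $e^{-L+B\ell/2}\le1/2$. Thus $\mathcal G_{T-1}\ge B/4\ge(1-\Gamma)B\Theta_T/4$.

From now on $S_T>2\ell$, and so $\ell<\bar\eta T$.

**Step 2. Alternating intervals.** We partition time into intervals $[s,s')$, owned alternately by the two layers, such that
$$
Z_{s'}\ge(1+\varepsilon)Z_s\ \text{ for the owner},\qquad Z_{s'}\le qZ_s\ \text{ for the other layer}.\tag{S4}
$$
Call the increment of $\log Z$ the *growth* of a clock. Growth in one period is at most $h^{-6}$. The combined growth of the two clocks on $[0,T)$ lies between $\log2$ and $3h$. Cut $[0,T)$ greedily into at most $3h^2$ segments, each with combined growth in $[1/h,3/h]$.

If one clock grows by less than $h^{-3}$ on a segment, give the segment to the other layer. Otherwise split it into two parts, on each of which $S$ grows by at least $h^{-3}/3$. On one part $F$ grows by at least $h^{-3}/2$. Give that part to the short-term layer and the other to the long-term layer.

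Now merge neighboring pieces with the same owner. A merged interval contains at most two parts of split segments. The non-owner therefore grows by at most $6/h+3h^2h^{-3}=9/h$, which proves (S4).

Rates from period $T$ onward do not affect $\mathcal G_{T-1}$, so we may choose them. Append two more intervals, continuing the alternation. In each, only the owner is updated, at rate $\bar\eta$, until (S4) holds. Let $T'$ be the final endpoint. There are at most $n$ intervals, and $S_{T'},F_{T'}=O(T)$.

The *checkpoints* of a layer are the left endpoints of its intervals. For a checkpoint $\sigma$, let $\sigma^-$ and $\sigma^+$ be the neighboring endpoints, with $0^-=0$. If $\sigma>0$, then $\sigma^-$ is a checkpoint of the other layer.

Each layer rounds a time $\tau\le T$ to a checkpoint $[\tau]$. It takes the left endpoint of the interval containing $\tau$ if it owns that interval, and the right endpoint otherwise. Write $[\tau]'$ for the rounding by the other layer. By (S4), the layer's own clock satisfies
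$$
Z_{[\tau]}\le qZ_\tau,\qquad Z_\tau\le qZ_{[\tau]'},\qquad Z_\sigma\le qZ_{\sigma^-}.\tag{S5}
$$
Also $[T]\ge T$, because $T$ is an endpoint.

**Step 3. Target losses.** Let $d_*=\lceil2h/\log(1/\Gamma)\rceil$ and $I=2d_*+1$. We use levels $i=1,\dots,I$. Odd levels are long-term, with $\gamma_i=1$. Even levels are short-term, with $\gamma_i=\Gamma$.

The maximizers in (S1) form substochastic matrices $P_i$ with $w_i=P_iw_{i-1}$. Let $\mathbf 1_0$ be the unit mass at time $0$, and define measures on $\{0,\dots,T\}$ by
$$
\mu_I=0,\qquad\mu_i=\{\gamma_i\mu_{i+1}+(1-\gamma_i)(B/4)\mathbf 1_0\}P_i .
$$
Each has mass at most $B/4$. Unrolling the recursion gives
$$
\mu_1(T)=\frac{(1-\Gamma)B}{4}\sum_{d=1}^{d_*}\Gamma^{d-1}w_{2d}(0)\ge\frac{(1-\Gamma)B}{8}\,\Theta_T.\tag{S6}
$$
The inequality holds because the omitted terms sum to at most $T^{-2}/(1-\Gamma)$, while $\Theta_T\ge\ell/S_T\ge1/(1+T)$.

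Let $\nu_i$ be $b_i=q^{-4(I-i)}$ times the image of $\mu_i$ under the rounding of its layer. Fix $i<I$, with clock $Z$. For a checkpoint $\sigma$ of this layer, put
$$
\Phi(\sigma)=\gamma_i\sum_\tau\nu_{i+1}(\tau)\,(Z_{\min(\tau,\sigma^-)}-\ell).
$$
The constraints in (S1) give $\sum_\tau P_i(N,\tau)\min(Z_\tau,Z_\sigma)\le\min(Z_N,Z_\sigma)$. By (S5), the right side is at most $qZ_{\min([N]',\sigma^-)}$. Using $\ell B=L$, we obtain
$$
\begin{aligned}
\sum_\tau\nu_i(\tau)\min(Z_\tau,Z_\sigma)&\le qb_i\sum_\tau\mu_i(\tau)\min(Z_\tau,Z_\sigma)\\
&\le q^2b_i\{L/4+\Phi(\sigma)/b_{i+1}\}\le q^{-2}\{L/4+\Phi(\sigma)\}.
\end{aligned}\tag{S7}
$$

We prove the following claim by downward induction on $i$.

*Claim.* Let $\sigma_1<\sigma_2<\cdots$ be the checkpoints of the layer of level $i$. For each $k$ there is a node $z_k$ of that layer with $V^*(z_k)=0$ and
$$
e_{\sigma_j}(z_k)\ge\nu_i([\sigma_j,\infty))\quad(j\le k),\qquad e_{\sigma_k^+}(z_k)\le(I-i)T^{-2}.\tag{S8}
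$$

Thus $z_k$ sustains the target loss until $\sigma_k$ and is nearly optimal from $\sigma_k^+$ onward. Null nodes prove the claim for $i=I$. Assume it for $i+1$, and fix $k$.

**Step 4. Target scores.** For each checkpoint $\sigma_m$, define
$$
\omega_m=q\,\nu_i(\sigma_m)+\frac{2H}{\varepsilon Z_{\sigma_m}},\qquad y_m=(1+\varepsilon/2)Z_{\sigma_m}.
$$
The $y_m$ increase with $m$, and $\sum_m\omega_m\le qB/4+2nH/(\varepsilon\ell)\le B$.

The node $z_k$ has actions $m=1,\dots,k+1$ with rewards $-g_m$, where $g_m=\sum_{l\ge m}\omega_l$ for $m\le k$ and $g_{k+1}=0$. Define affine functions
$$
\Lambda_m(y)=\iota_m+g_m(y-\ell),\qquad\iota_1=0,\qquad\iota_{m+1}=\iota_m+(g_m-g_{m+1})(y_m-\ell).
$$
Then $\Lambda_{m+1}(y)-\Lambda_m(y)=(g_m-g_{m+1})(y_m-y)$, and $g_m-g_{m+1}\ge\omega_m$. By (S4),
$$
\Lambda_{m+1}(y)-\Lambda_m(y)\ \begin{cases}\ge H,&y\le Z_{\sigma_m},\\ \le-H,&y\ge Z_{\sigma_m^+}.\end{cases}\tag{S9}
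$$
For $j\le k$, (S7) and $y_m\le qZ_{\sigma_m}$ give
$$
\Lambda_j(y_j)=\sum_m\omega_m\{\min(y_m,y_j)-\ell\}\le\frac L4+\Phi(\sigma_j)+\frac{4nH}{\varepsilon}\le\frac L2+\Phi(\sigma_j)-H.\tag{S10}
$$
In particular, every intercept satisfies $0\le\iota_m\le\iota_{k+1}=\Lambda_k(y_k)\le L/2+\Phi(\sigma_k)$.

**Step 5. Realizing the intercepts.** Give action $m$ initial probability proportional to $\exp\{-\min(\iota_m,L/2)\}$. Each probability is at least $e^{-L/2}/(n+1)\ge e^{-L}$, so Assumption 2 holds. The rest of each intercept will come from temporary losses at the next level.

Let $z'_1,z'_2,\dots$ be the nodes of level $i+1$, with checkpoints $\tau_1<\tau_2<\cdots$, and let $z'_0$ be the null node. Put $J_N(z')=\gamma_i\sum\eta\,e(z')$. The sum runs over all updates of the layer of level $i$ in periods before $N$, and $e(z')$ is the loss just before the update. For $l\ge1$,
$$
J_{\sigma_j}(z'_l)\ge\Phi(\sigma_j)\ \text{ if }\sigma_j^-\le\tau_l,\qquad J_N(z'_l)\ge J_{T'}(z'_l)-1\ \text{ if }N\ge\tau_l^+.\tag{S11}
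$$
For the first inequality, take a period $t<\sigma_j^-$ and apply (S8) at the first $\tau_p>t$. By monotonicity, the loss throughout period $t$ is at least $\nu_{i+1}((t,\infty))$. Multiplying by $\gamma_i\eta_t$ and summing gives $\Phi(\sigma_j)$. The second inequality follows from (S8), since $IT^{-2}Z_{T'}\le1$.

If $\iota_m\le L/2$, action $m$ leads to the null node. Otherwise let $l\ge1$ be the first index with $J_{T'}(z'_l)\ge\iota_m-L/2$. Since $0<\iota_m-L/2\le\Phi(\sigma_k)$, we have $\sigma_k>0$, and the node with checkpoint $\sigma_k^-$ qualifies by (S11). Hence $l$ exists and $\tau_l^+\le\sigma_k$. Let action $m$ lead to the mixture of $z'_{l-1}$ and $z'_l$ under which the mean of $J_{T'}$ is exactly $\iota_m-L/2$.

All rewards are nonpositive. Action $k+1$ has reward zero and leads to nodes of optimal value zero. Thus $V^*(z_k)=0$.

**Step 6. Verifying the claim.** At the start of period $N\le T'$, action $m$ has probability proportional to $e^{-R_N(m)}$, where
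$$
R_N(m)=\min(\iota_m,L/2)+g_m(Z_N-\ell)+\mathbb E_mJ_N\le\Lambda_m(Z_N)
$$
and $\mathbb E_m$ averages over its successor. Call the action *settled* at $N$ if $\iota_m\le L/2$ or if $N\ge\tau_l^+$ for its index $l$. By (S11), a settled action has $R_N(m)\ge\Lambda_m(Z_N)-1$. All actions are settled from $\sigma_k$ onward.

Take $N=\sigma_j$ with $j\le k$, and let $m>j$. If $m$ is settled, (S9) gives $R_N(m)\ge R_N(j)+H-1$. If it is not, then either $\sigma_j=0$, where $\Phi=0$, or $l\ge2$ and $\sigma_j^-\le\tau_{l-1}$. In both cases (S11) and (S10) give
$$
R_N(m)\ge L/2+\Phi(\sigma_j)\ge\Lambda_j(y_j)+H\ge R_N(j)+H .
$$
Actions $1,\dots,j$ therefore have total probability at least $1-ne^{1-H}\ge1/q$. Each loses at least $g_j\ge q\,\nu_i([\sigma_j,\infty))$. This proves the first part of (S8).

At $N=\sigma_k^+$, (S9) gives $R_N(m)\ge R_N(k+1)+H-1$ for all $m\le k$. The expected immediate loss is at most $Bne^{1-H}\le T^{-2}$. Every successor has loss at most $(I-i-1)T^{-2}$. This proves the second part of (S8).

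**Step 7. Conclusion.** Start the model at the level-one node with checkpoint $[T]\ge T$. By monotonicity, (S8) and (S6),
$$
\mathcal G_{T-1}\ge e_{[T]}\ge b_1\mu_1(T)\ge e^{-72d_*/h}\,\frac{(1-\Gamma)B}{8}\,\Theta_T .
$$
The ratio $d_*/h$ is bounded in terms of $\Gamma$. There are $O(h)$ levels, each with at most $n$ nodes and at most $n+1$ actions per node. ∎

## S3. Proof of Theorem 2

The general lower bound was proved after (S1).

**Step 1. Part (a).** Necessity follows from that lower bound. Suppose both clocks diverge. Since $w_{i-1}$ is nondecreasing and at most one, for any $N'\le T$,
$$
w_i(N)\le w_{i-1}(N')+Z_N/Z_{N'} .
$$
Let $T\to\infty$ and then $N'\to\infty$. By induction on $i$, $w_i(N)\to0$ for all fixed $i$ and $N$. Dominated convergence gives $\Theta_T\to0$.

**Step 2. A comparison principle.** We have $\mathsf SU=U$ whenever $U(t+1)-U(t)=p_t\alpha_t$ with $U(0)/\ell\ge p_0\ge p_1\ge\dots\ge0$. Indeed, the supporting lines of such a function have nonnegative slopes and intercepts. The same criterion applies to $\mathsf F$.

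Suppose that $\mathsf SU=U$, $\mathsf FV=V$, $U(T)\ge1$, and $\gamma V\le U\le V$ for some $\gamma\in(\Gamma,1]$. Both operators are monotone and positively homogeneous. Induction gives $w_{2d}\le\gamma^{1-d}V$, and hence
$$
\Theta_T\le\frac{V(0)}{1-\Gamma/\gamma}.\tag{S12}
$$

**Step 3. Parts (b) and (c).** If $\beta_t/\alpha_t$ is nonincreasing, apply (S12) with $\gamma=1$ and $U=V=\{F+(\varrho-1)\ell\}/F_T$. If it is nondecreasing, replace $F$ by $S$. This proves (b).

For (c), put $\kappa'=(\kappa+1/\Gamma)/2$ and $W'=2W/\{\lambda(\kappa'-1)\}$. The functions
$$
U=\frac{S+W'}{S_T},\qquad V=\frac{F+W+\lambda W'}{\lambda S_T}
$$
satisfy $U\le V\le\kappa'U$. Apply (S12) with $\gamma=1/\kappa'$.

**Step 4. A minimal pair for part (d).** Fix $\gamma\in(\Gamma,1)$, and put $\ell'=\ell\max(1,1/\lambda)$. Define two grids by $\xi_0=\chi_0=0$ and
$$
\xi_{N+1}=\ell'+S_N-\ell,\qquad\chi_{N+1}=\ell'+(F_N-\ell)/\lambda\qquad(0\le N\le T).
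$$
On every cell, $1\le\Delta\chi/\Delta\xi\le\kappa$.

Consider nondecreasing vectors $u,v$ with $u_0=v_0=0$, $u_{T+1}=v_{T+1}=1$ and $\gamma v\le u\le v$, whose slopes $p=\Delta u/\Delta\xi$ and $\tilde p=\Delta v/\Delta\chi$ are nonincreasing. This set is compact and contains $u=v=(0,1,\dots,1)$. Choose a pair minimizing $\sum_j(u_j+v_j)$.

By minimality, $p$ can drop at an interior index $j$ only if $u_j=\gamma v_j$, since otherwise $u_j$ could be lowered slightly. Likewise, $\tilde p$ can drop only at a *contact*, meaning an index with $u_j=v_j$. Concavity gives $u_j>0$ for $j\ge1$, so $p$ does not drop at a contact.

Let $j<k$ be consecutive contacts. Between them, $\tilde p$ is constant. Suppose $p$ drops between them, first at $j'$ and last at $k'$. Let $p^-$ be its value between $j$ and $j'$, and $p^+$ its value between $k'$ and $k$. If $j\ge1$, put $x=u_{j'}/u_j\ge1$ and $y=v_k/v_{k'}\ge1$. Then
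$$
\frac{p^-}{\kappa\tilde p}\le\frac{u_{j'}-u_j}{v_{j'}-v_j}=\frac{\gamma(x-1)}{x-\gamma},\qquad
\frac{\tilde p}{p^+}\le\frac{v_k-v_{k'}}{u_k-u_{k'}}=\frac{y-1}{y-\gamma}.
$$
The denominators are positive because $\gamma<1$. Write $\delta'=\delta(\kappa,\gamma)\ge0$. Apply its definition at $x$ and at $y$, and take the geometric mean. This gives
$$
\frac{p^-}{p^+}\le\kappa\gamma\,\frac{(x-1)(y-1)}{(x-\gamma)(y-\gamma)}\le\Big(\frac{xy}\gamma\Big)^{\delta'}\le\Big(\frac{u_k}{u_j}\Big)^{\delta'},
$$
where the last step uses $y/\gamma=u_k/u_{k'}$. If $j=0$, the first quotient of increments equals $\gamma$ and the second is at most one, so $p^-/p^+\le\kappa$.

Multiply these bounds over all consecutive contacts. The first slope of $u$ is then at most $\kappa u_1^{-\delta'}$ times the last. The first slope is $u_1/\xi_1$, and the last is at most $1/\xi_{T+1}$. With $A=\xi_{T+1}/\xi_1$, we conclude that
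$$
u_1\le(\kappa/A)^{1/(1+\delta')}.
$$

**Step 5. The upper bound in part (d).** Take $\gamma=\Gamma e^\epsilon$ with $\epsilon=\log(1/\Gamma)/\{2\log(eA)\}$, so that $\gamma\le\sqrt\Gamma$. Uniformly in $y>1$,
$$
\frac{y-\Gamma}{y-\gamma}\le\frac{1-\Gamma}{1-\gamma}\le e^{C\epsilon},\qquad\log(y^2/\gamma)\ge\tfrac12\log(1/\Gamma).
$$
Hence $\delta'\le\delta(\kappa,\Gamma)+C\epsilon$, and therefore $u_1\le CA^{-\theta}$.

The functions $U(N)=u_{N+1}$ and $V(N)=v_{N+1}$ satisfy the conditions of Step 2, because $\ell'\ge\ell$ and $\lambda\ell'\ge\ell$. Since $V(0)\le u_1/\gamma$, (S12) gives $\Theta_T\le CA^{-\theta}\log(eA)$. Finally, $\min(1,\lambda)S_T/\ell\le A\le S_T/\ell$.

**Step 6. The lower bound in part (d).** The general lower bound suffices when $\kappa\Gamma\le1$ or $T$ is bounded. Otherwise let $y$ attain $\delta(\kappa,\Gamma)$, and put
$$
\omega=\frac{y(y-1)}{y-\Gamma},\qquad R=\kappa\omega^2=(y^2/\Gamma)^{1/\theta}>1 .
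$$
Set $t_0=0$ and $t_{k+1}-t_k=\lceil L\omega^k\kappa^{\lfloor k/2\rfloor}\rceil$. On $[t_k,t_{k+1})$, use $\beta_t=\kappa\lambda\alpha$ for odd $k$ and $\beta_t=\lambda\alpha$ for even $k$. Let $m\ge1$ be the last index with $t_m\le T$. Then $T\asymp t_m\asymp LR^{m/2}$ and $m=O(\log T)$.

Consider any random motion on $\{0,\dots,T\}$ that starts at $0$ and may be killed. Suppose its moves satisfy the constraints in (S1) alternately for $F$ and $S$, beginning with $F$. By backward induction, it is at $T$ after $2d$ moves with probability at most $w_{2d}(0)$. We use the following motion.

- The first move goes to $t_1$ with probability $F_0/F_{t_1}$ and is killed otherwise.
- From $t_k$ with $1\le k<m$, it moves to $t_{k\pm1}$. It preserves the mean of $S$ when $k$ is odd and the mean of $F$ when $k$ is even. It is killed on returning to $t_0$.
- From $t_m$, it moves to $T$ with probability $Z_{t_m}/Z_T$, where $Z$ is the current clock, and then stays there.

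The first and last probabilities are bounded below by constants. A path arriving after $j$ moves is counted in $\Theta_T$ with weight at least $\Gamma^{j/2}$.

At each intermediate move, the upper and lower clock increments have ratio $\omega\{1+O(1/L)\}$. Up to factors $1+O(1/L)$, the discounted weights of an upward and a downward move are thus
$$
\frac{\sqrt\Gamma}{1+\omega}=\zeta p_*,\qquad\frac{\sqrt\Gamma\,\omega}{1+\omega}=\frac{1-p_*}{\zeta},\qquad\text{where}\quad\zeta=\frac{\sqrt\Gamma}y=R^{-\theta/2},\quad p_*=\frac{y(y-\Gamma)}{y^2-\Gamma}.
$$
Here $p_*>1/2$, because $(y-\Gamma)^2+\Gamma(1-\Gamma)>0$. Apart from the rounding factors, a path from $1$ to $m$ has weight $\zeta^{m-1}$ times its probability under the simple random walk with upward probability $p_*$.

That walk avoids $0$ forever with probability $(2p_*-1)/p_*$, and its expected time to reach $m$ is $(m-1)/(2p_*-1)$. By Markov's inequality, it reaches $m$ before $0$ within $Cm$ moves with probability bounded below. On such paths the rounding factors have a product bounded below, because $L\ge\log T$. Therefore $\Theta_T$ is at least a constant multiple of $\zeta^m\asymp(L/T)^\theta$. ∎

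## S4. Proofs of the Corollaries

**Corollary 1.** Put $A_d=\sum_{t<T}\alpha_tX^d_t$. By (S3),
$$
A_d\le L'+\lambda^{-1}\sum_{t<T}\beta_tY^d_t\le(1+K/\lambda)L'+\kappa\Gamma A_{d+1}.
$$
The sequence $A_d$ is bounded in $d$. Iterate the inequality, use $\mathcal G_t\le X^0_t$, and let $T\to\infty$. ∎

**Corollary 2.** The losses decrease to a limit $e_\infty$. Dividing (S2) by $Z_N-\ell\to\infty$ gives $e_\infty(z)\le\gamma_z(P^*e_\infty)(z)$. Applying this $K+1$ times gives $\|e_\infty\|_\infty\le\Gamma\|e_\infty\|_\infty$, so $e_\infty=0$.

Let $\Delta$ be the action gap of the layer of $z$. During period $t$, every suboptimal action satisfies $Q^\psi(z,a)-Q^\psi(z,a^*)\le-\Delta+\|e_t\|_\infty$. After $T$ periods, the suboptimal actions at $z$ therefore have total probability at most
$$
\exp\Big\{L-\sum_{t<T}\eta_t(\Delta-\|e_t\|_\infty)\Big\}=e^{-(\Delta-o(1))Z_T}.
$$
Finally,
$$
e(z)=\sum_a\psi(a\mid z)\Big\{V^*(z)-Q^*(z,a)+\gamma_z\sum_{z'}P(z'\mid z,a)e(z')\Big\}.
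$$
Unrolling this identity bounds $\|e_T\|_\infty$ by $(K+1)D/(1-\Gamma)$ times the largest of these probabilities. Since $\mathcal G_T\le\|e_T\|_\infty$, the result follows. ∎
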